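\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Ground Truth Inference Beyond the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corrada-Emmanuel et al.\ showed that the eight decision counts of three binary classifiers determine the ground truth statistics of two classes, provided the errors are independent on the sample. We prove that the same eight counts determine three classes, for almost every such sample, and that this fails for four. The three-class problem has twelve unknowns and eight equations. Its solution is nevertheless unique because each class contributes whole numbers of items. For $n\ge4$ classifiers we prove uniqueness for a positive proportion of samples with up to $2^{n-1}-n$ classes, and show that the proportion tends to zero from $2^{n-1}$ classes on. Generic identifiability over the real numbers cannot go past $2^n/(n+1)$ classes.
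\end{abstract}

\section{Introduction}

Classifiers often have to be graded on data for which nobody holds the answer key. Corrada-Emmanuel, Pantridge, Zahrebelski, Chaganti and Simeonov \cite{source} call this task \emph{ground truth inference} (GTI). The input is the number of times each pattern of decisions occurred. The output is the prevalence of each class and the performance of each classifier on it, as statistics of that one sample.

The model with independent errors goes back to Dawid and Skene \cite{DS}, and Jaffe, Nadler and Kluger \cite{JNK} treated it spectrally. Theorem 1 of \cite{source} solves it exactly for three binary classifiers and two classes. If each classifier responds differently to the two classes, the solution is unique up to exchanging them.

For $n$ binary classifiers and $k$ classes, Allman, Matias and Rhodes \cite{AMR} deduced generic uniqueness for $n\ge2\lceil\log_2k\rceil+1$ from Kruskal's theorem \cite{Kruskal}. Following work of Bocci and Chiantini \cite{BC}, Casarotti and Mella \cite{CM} reached $k\le\lfloor2^n/(n+1)\rfloor-1$ for $n\ge5$; see also \cite{MM}. There are also criteria that exploit nonnegativity \cite{WY}. All these results treat the unknowns as real or complex numbers, and so share a ceiling. There are $k(n+1)$ unknowns and $2^n$ equations, so when $k>2^n/(n+1)$ a generic positive solution lies in a continuum of positive solutions. For three classifiers the ceiling is two classes.

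Independence on a finite sample says more than these equations do. Each class contributes an integer to each count. Such arithmetic information was used in \cite[Theorem 3]{source}, and later in \cite{alarm,AE}, to detect that an assumption has failed. We use it to pass the ceiling.

This has a price. As in \cite{source}, independence must hold exactly on the sample, and we claim no stability under noise. Our conclusions also concern proportions of samples, with all samples counted equally. Theorem \ref{th:multiple} shows that exceptions cannot be removed by a nondegeneracy condition on the accuracies.

\subsection{Ground truth statistics as Diophantine systems}

Suppose that $n$ classifiers each answer $\alpha$ or $\beta$, and that class $c$ has $M_c\ge1$ items. Let $\phi_{r,c}(\ell)$ be the fraction of those items on which classifier $r$ answers $\ell$. We call $\phi_{r,c}=\phi_{r,c}(\alpha)$ a \emph{response rate}. If the classifiers are independent on each class of the sample, the observed counts are
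\begin{equation}\label{eq:system}
m_{\ell_1,\dots,\ell_n}=\sum_{c=1}^k M_c\,\phi_{1,c}(\ell_1)\cdots\phi_{n,c}(\ell_n),
\qquad\text{with every summand an integer.}
\end{equation}
A \emph{$k$-class sample} is a choice of the $M_c$ and $\phi_{r,c}$ for which all summands are integers. Its size is $\sum M_c$. It is \emph{determined} if no other sample with at most $k$ classes has the same counts, apart from renamings of the classes. Let $\pi_{n,k}(M)$ be the fraction of $k$-class samples of size at most $M$ that are determined.

Our first theorem gives the exact number of classes that three classifiers can resolve.

\begin{theorem}\label{th:main}
For almost every three-class sample, the eight decision counts of three binary classifiers determine the three prevalences and all nine response rates, up to renaming the classes. With four or more classes, almost no sample is determined. That is,
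\[
\lim_{M\to\infty}\pi_{3,3}(M)=1,\qquad \lim_{M\to\infty}\pi_{3,k}(M)=0\quad(k\ge4).
\]
\end{theorem}

The second theorem shows that the gain over the parameter count grows with the ensemble.

\begin{theorem}\label{th:many}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] If $k\le2^{n-1}-n$, there is a nonzero polynomial in the response rates of classifiers $2,\dots,n$ with the following property. Fix rational rates at which it does not vanish. Among the $k$-class samples of size at most $M$ with those rates, the fraction not determined is at most $M^{-1/n+o(1)}$.
\item[(b)] If $k\le2^{n-1}-n$, then $\liminf_{M\to\infty}\pi_{n,k}(M)>0$.
\item[(c)] If $k\ge2^{n-1}$, then $\pi_{n,k}(M)\to0$.
\end{enumerate}
\end{theorem}

In (a) the fixed rates are not known to the evaluator. Competing solutions may have any rates. Table \ref{tab:classes} compares these bounds with the parameter count.

\begin{table}[ht]
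\centering
\begin{tabular}{l|c|c|c|c|c}
number of classifiers & 3&4&5&6&10\\ \hline
ceiling on $k$ for real unknowns & 2&3&5&9&93\\
$k$ reached by Theorem \ref{th:main} or \ref{th:many} & 3&4&11&26&502\\
$k$ from which almost no sample is determined & 4&8&16&32&512
\end{tabular}
\caption{Bounds on the number of classes that binary classifiers can resolve}
\label{tab:classes}
\end{table}

Part (b) gives only a positive proportion, and $n-1$ values of $k$ lie between (b) and (c). We expect the case $n=3$ to be typical, but have not proved this.

\begin{conjecture}
For all $n\ge4$ and $k<2^{n-1}$, we have $\pi_{n,k}(M)\to1$.
\end{conjecture}

\subsection{Organization of the paper}

The rest of the introduction credits the number theory we use. Section 2 rewrites samples as integer tensors and proves the two impossibility statements. Section 3 applies Theorem \ref{th:main} to correlated classifiers and outlines its proof. Section 4 concludes. The remaining proofs are in the appendix.

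\subsection{Similarities of integer GTI to other fields}

Theorem \ref{th:main} resembles the \emph{paucity} theorems of number theory. For example, almost every sum of two positive cubes has essentially one representation, although the real solutions form a curve \cite{Hooley,HB}. Here the summands are rank-one $2\times2\times2$ arrays. We use the binary quadratic forms attached to such arrays, as in Bhargava \cite{Bh}. Their discriminant is Cayley's hyperdeterminant.

The main estimate counts points on a quadric surface by cutting it into conics. That strategy is taken from Browning and Heath-Brown \cite{BHB18}, and we use their bound for conics \cite{BHB05}. Coverings of lattice points by few hyperplanes were studied in \cite{BHPT}. Theorem \ref{th:many} rests on the tendency of rational points to accumulate on linear subspaces, familiar from Batyrev and Manin \cite{BM}.

\section{Terminology and definitions for integer GTI}

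\subsection{What is an independent table?}

An \emph{independent table} is a nonzero rank-one tensor in $(\R^2)^{\otimes n}$ with nonnegative integer entries. Its size is the sum of its entries. It can be written uniquely as
\[
d\,u^{(1)}\otimes\cdots\otimes u^{(n)},
\]
where $d$ is a positive integer and each $u^{(r)}\in\Z_{\ge0}^2$ is \emph{primitive}, meaning that its entries are coprime. The vector $u^{(r)}$ gives the odds of the two answers of classifier $r$ in lowest terms. A $k$-class sample is the same thing as a list $(T_1,\dots,T_k)$ of independent tables, and the evaluator sees their sum.

\subsection{How many samples are there?}

There are $\asymp H^2$ primitive vectors with entry sum in $[H,2H)$. Summing over $d$ and over dyadic ranges gives $\asymp M^2(\log M)^{n-1}$ independent tables of size at most $M$. The number of $k$-class samples of size at most $M$ is therefore
\begin{equation}\label{eq:count}
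\asymp M^{2k}(\log M)^{k(n-1)}.
\end{equation}
There are $O(M^{2^n})$ possible sums, and each comes from at most $k!$ determined samples. Hence $\pi_{n,k}(M)\to0$ when $n\ge2$ and $k\ge2^{n-1}$. This proves Theorem \ref{th:many}(c) and the second half of Theorem \ref{th:main}.

\section{Recovering non-zero error correlations}

Theorem \ref{th:main} also applies when there are only two true labels. Suppose the items with one label fall into two hidden groups, in proportions $\lambda$ and $1-\lambda$. Suppose the classifiers are independent on each group and on the other label. On the split label, classifiers $r$ and $s$ have error correlation
\[
\Gamma_{r,s}=\lambda(1-\lambda)(\phi_{r,1}-\phi_{r,2})(\phi_{s,1}-\phi_{s,2}).
\]
This is almost always nonzero, so Theorem 1 of \cite{source} does not apply. Theorem \ref{th:main} recovers the three groups for almost every such sample. The prevalence, the accuracies and all error correlations are then known exactly, up to the six ways of distributing two labels over three groups. To find the groups, one can try each of the $M^{2+o(1)}$ possible first tables and apply the two-class solution to the remainder.

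No condition on the prevalences and rates alone could give this conclusion.

\begin{theorem}\label{th:multiple}
Take a three-class sample for three classifiers with all rates in $(0,1)$, in which each classifier has three distinct rates. Then some integer multiple of the sample is not determined.
\end{theorem}

The proof of Theorem \ref{th:main} must therefore count. There are about $M^6$ samples, and a second solution gives a linear relation among six tables $d_i\,u_i\otimes v_i\otimes w_i$. Order the classifiers so that the $u_i$ are the shortest vectors overall and the $w_i$ the longest. A quadratic form shared by the two solutions shows that we may take the $u_i$ to be in general position, both over the reals and modulo large integers. The six matrices $u_i\otimes v_i$ satisfy two linear relations with unusually small coefficients. This confines them to a sparse lattice or a thin slab. Counting rank-one matrices there leaves only about $M^{35/6}$ possibilities.

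\section{Conclusions}

Under exact sample independence, three binary classifiers resolve three classes for almost every sample. For a positive proportion of samples, $n$ classifiers resolve $(1-o(1))2^{n-1}$ classes, which is asymptotically the most possible. Conjecture 1 remains open, and our proof gives no useful rate of convergence in Theorem \ref{th:main}.

\appendix
\section{Proofs}

We write $|\cdot|$ for the Euclidean norm. The notation $X\ll Y$ means $X=O(Y)$, and $X\lesssim Y$ means $X\le M^{o(1)}Y$, uniformly once the stated parameters are fixed. The integers we factor have size $M^{O(1)}$. A nonzero one therefore has $\lesssim1$ divisors, and restricting a length to a dyadic range costs a factor $\lesssim1$.

\subsection{Proof of Theorem \ref{th:main}}

\textit{Theorem \ref{th:main}, first half. Almost every three-class sample for three classifiers is determined.}

\medskip
In this proof $i,j,k,l$ are indices. The \emph{bracket} of $x,y\in\Z^2$ is $[x,y]=x_1y_2-x_2y_1$. We use four known facts.
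\begin{enumerate}
\item[(F1)] A symmetric convex plane region of area $S$ contains $O(1+S/D)$ pairwise nonparallel points of a lattice of covolume $D$.
\item[(F2)] Let a symmetric convex body $K\subset\R^r$, $r\le4$, contain $r$ independent points of a lattice $\Lambda$, and put $V=\operatorname{vol}K/\operatorname{covol}\Lambda$. Then $\#(K\cap\Lambda)\asymp V$. In the coordinates of some basis of $\Lambda$, the body lies in a box $|x_i|\le L_i$ with $L_i\ge1$ and $\prod L_i\ll V$. This follows from Minkowski's theorems; see \cite[Lemma 2.3]{BHB18} for the basis.
\item[(F3)] A nonsingular integral ternary quadratic form has $O((L_1L_2L_3)^{1/3})$ primitive zeros with $|x_i|\le L_i$, where $L_i\ge1$. The constant is absolute \cite[Theorem 6]{BHB05}.
\item[(F4)] For primitive $x,y$, the condition $e\mid[x,y]$ says that $x$ and $y$ are proportional modulo $e$, and is an equivalence relation. For fixed $x$ it confines $y$ to a lattice of index $e$.
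\end{enumerate}

\subsubsection{Almost every sample is regular}

Write $T_i=d_i\,u_i\otimes v_i\otimes w_i$ with primitive nonnegative vectors, and put
\begin{gather*}
a_{ij}=[u_i,u_j],\qquad b_{ij}=[v_i,v_j],\qquad c_{ij}=[w_i,w_j],\qquad \ell_i(x)=[x,u_i],\\
Z_i=d_i\,v_i\otimes w_i,\qquad G_{ij}=d_id_jb_{ij}c_{ij},\qquad p_{ij}=a_{ij}G_{ij}.
\end{gather*}
Any three plane vectors satisfy
\begin{equation}\label{eq:cramer}
a_{23}u_1+a_{31}u_2+a_{12}u_3=0.
\end{equation}
The quadratic form
\begin{equation}\label{eq:Q}
Q=\det\sum_{i=1}^3\ell_iZ_i=G_{12}\ell_1\ell_2+G_{23}\ell_2\ell_3+G_{31}\ell_3\ell_1
\end{equation}
depends only on $T_1+T_2+T_3$. Eliminating $\ell_3$ by \eqref{eq:cramer} shows that its discriminant is
\begin{equation}\label{eq:disc}
\Delta=(p_{12}-p_{23}-p_{31})^2-4p_{23}p_{31}.
\end{equation}
The forms built from the other two classifiers have the same discriminant.

Call a triple $u_1,u_2,u_3$ \emph{spread} if $|a_{ij}|\gtrsim|u_i||u_j|$ for $i\ne j$.

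\begin{lemma}\label{lem:brackets}
Let $a_{12},a_{23},a_{31}$ be nonzero integers with greatest common divisor $e$. There are $\lesssim e$ spread triples with these brackets.
\end{lemma}

\begin{proof}
The rows of the matrix $(u_1\,u_2\,u_3)$ span a sublattice of index $e$ in the lattice of integer vectors orthogonal to $(a_{23},a_{31},a_{12})$. There are $\sum_{d\mid e}d\lesssim e$ such sublattices. Fix one, and fix dyadic ranges for $|u_1|$ and $|u_2|$. Two triples $u,u'$ then differ by the integer matrix $(u_1'\,u_2')(u_1\,u_2)^{-1}$. Its entries are $\ll|u_1||u_2|/|a_{12}|\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:regular}
Fix a small $\theta>0$. All but a fraction $O(\theta)+o(1)$ of the samples of size at most $M$ are \emph{regular}, in the following sense.
\begin{enumerate}
\item[(R1)] We have $d_i\lesssim1$ and $|T_i|\gtrsim M$. All nine vectors have length at least $M^\theta$, and the triples $u,v,w$ are spread.
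\item[(R2)] Any two of the nine brackets have greatest common divisor $\lesssim1$.
\item[(R3)] $\Delta$ is not a square.
\item[(R4)] Every primitive $x$ with $|x|\le M$ that is parallel to none of the $u_i$ satisfies
\[
\gcd\bigl(a_{23}[u_1,x],\,a_{31}[u_2,x],\,a_{12}[u_3,x]\bigr)\lesssim|x|^2.
\]
The same holds for $v$ and $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:count} we may let the three tables range separately over sizes at most $M$. A given $u$ occurs in $O(M^2|u|^{-2}\log M)$ tables, so a fraction $O(\theta)+o(1)$ of tables have $|u|<M^\theta$. A fraction $o(1)$ have $d>\log M$ or $|T|<M/\log M$. Only $O(A^2/\log M+A)$ vectors of length $\asymp A$ lie within angle $1/\log M$ of a given direction. Summing over dyadic $A\gg M^\theta$ shows that these also account for a fraction $o(1)$. This gives (R1), which we now assume.

For (R2) and (R4) we show that, for each fixed $\varepsilon>0$, only $\lesssim M^{6-\varepsilon/2}$ samples violate the bound by a factor $M^\varepsilon$. It then suffices to let $\varepsilon\to0$ slowly with $M$.

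The entries of $p=(p_{12},p_{23},p_{31})$ are nonzero and at most $M^2$ in absolute value. By the divisor bound and Lemma \ref{lem:brackets},
\begin{equation}\label{eq:pfibre}
\text{a given $p$ comes from $\lesssim\gcd(p)$ samples.}
\end{equation}
The samples with $\gcd(p)>M^{\varepsilon/2}$ thus number $\lesssim\sum_{h>M^{\varepsilon/2}}h\,M^6/h^3\ll M^{6-\varepsilon/2}$. If $e>M^\varepsilon$ divides two brackets, then $e$ divides two entries of $p$ or $e^2$ divides one. This allows $O(M^{6-\varepsilon})$ values of $p$, and (R2) follows from \eqref{eq:pfibre}.

If $\Delta$ is a square, \eqref{eq:disc} writes $4p_{23}p_{31}$ as a difference of squares. So $p_{23}$ and $p_{31}$ leave $\lesssim1$ values of $p_{12}$. Given (R2), this accounts for $\lesssim M^4$ samples, which proves (R3).

For (R4), fix dyadic ranges $|u_i|\asymp A_i$ and $|x|\asymp X$, and put $A=A_1A_2A_3$. Let the greatest common divisor be $\asymp m$, where $m\gg M^\varepsilon X^2$. The three integers in (R4) are nonzero, are $O(AX)$, and sum to zero by \eqref{eq:cramer}. They can be chosen in $O(m(AX/m)^2)=O(A^2M^{-\varepsilon})$ ways. Each choice leaves $\lesssim1$ values of the $a_{ij}$, hence $\lesssim1$ triples $u$. The matrices $Z_i$ can be chosen in $\lesssim M^6/A^2$ ways.
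\end{proof}

\subsubsection{A second solution gives a relation among six tables}

Take a regular sample that is not determined. By (R3), $Q$ has no rational linear factor. Formula \eqref{eq:Q}, applied to a second solution, shows that this solution has three tables and that their first vectors are pairwise nonparallel. The same holds for the other two classifiers. Moving the second solution to the left gives
\begin{equation}\label{eq:relation}
\sum_{i=1}^6d_i\,u_i\otimes v_i\otimes w_i=0,\qquad d_4,d_5,d_6<0,
\end{equation}
in which each term has norm at most $M$. We extend our notation to all six indices. Contracting two factors gives, for all $r$ and $s$,
\begin{equation}\label{eq:contract}
\sum_id_ia_{ri}b_{si}\,w_i=0,\qquad\sum_id_ic_{ri}b_{si}\,u_i=0.
\end{equation}

Fix $\eta>0$, sufficiently small in terms of $\theta$. We shall prove that
\begin{equation}\label{eq:goal}
\text{the number of regular samples that are not determined is }\lesssim M^{6-\eta}.
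\end{equation}
Together with \eqref{eq:count} and Lemma \ref{lem:regular}, this gives $\liminf\pi_{3,3}(M)\ge1-O(\theta)$. The theorem follows as $\theta\to0$.

We may fix powers of two $A_i,B_i,C_i$ with $A_i\le|u_i|<2A_i$, and likewise for $v_i$ and $w_i$. Put $P_A=\prod_{i=1}^6A_i$, and define $P_B$ and $P_C$ in the same way. Then $P_AP_BP_C\le M^6$.

\subsubsection{A short family of vectors is in general position}

Call $u=(u_1,\dots,u_6)$ \emph{separated} if
\[
|a_{ij}|\ge M^{-12\eta}A_iA_j\qquad\text{and}\qquad\gcd(a_{ij},a_{kl})\le M^{12\eta}
\]
for all distinct pairs $\{i,j\}$ and $\{k,l\}$.

\begin{lemma}\label{lem:separated}
If $P_A\le M^{2+\eta}$, then $\lesssim M^{6-\eta}$ regular samples have a second solution for which $u$ is not separated.
\end{lemma}

\begin{proof}
\emph{Step 1: counting with $u$ fixed.}
The two solutions have the same form $Q$, so
\[
Q=G_{45}\ell_4\ell_5+G_{46}\ell_4\ell_6+G_{56}\ell_5\ell_6 .
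\]
Let $\mathcal L$ be the lattice of all $(G_{45},G_{46},G_{56})\in\Z^3$ for which the right side is an integer combination of $\ell_1\ell_2,\ell_2\ell_3,\ell_3\ell_1$. A point of $\mathcal L$ fixes $G_{12},G_{23},G_{31}$. By \eqref{eq:pfibre} it comes from $\lesssim1$ regular samples. The points that occur lie in a box $\mathcal B$ given by
\[
|G_{jk}|\ll HM^2/(A_jA_k),\qquad H=\max(1,P_A/M^2)\le M^\eta.
\]
For $\{i,i',i''\}=\{1,2,3\}$ and $\{j,j',j''\}=\{4,5,6\}$, consider the form $a_{i'i''}a_{j'j''}\ell_i\ell_j$. By \eqref{eq:cramer} it gives a point $\nu_{ij}\in\mathcal L$ with coordinates
\begin{equation}\label{eq:nu}
G_{jj'}=\pm a_{i'i''}a_{ij''},\qquad G_{jj''}=\pm a_{i'i''}a_{ij'},\qquad G_{j'j''}=0.
\end{equation}
These satisfy $|G_{kl}|\ll P_A/(A_kA_l)$, so we may take $\mathcal B$ to contain every $\nu_{ij}$. The products $\ell_i\ell_j$ span all binary quadratic forms. Hence (F2) applies to $\mathcal L$ and $\mathcal B$.

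Put $(q_1,q_2,q_3)=(|a_{12}|,|a_{23}|,|a_{31}|)$ and
\[
f_i=\gcd(q_i,\,a_{i4}a_{i5},\,a_{i4}a_{i6},\,a_{i5}a_{i6}),\qquad J=f_1f_2f_3.
\]
On $\mathcal L$ we have $q_i\mid Q(u_i)$ by \eqref{eq:Q}. This congruence defines a sublattice of $\Z^3$ of index $q_i/f_i$. By (R2) and (R1), $\mathcal L$ has index $\gtrsim q_1q_2q_3/J\gtrsim(A_1A_2A_3)^2/J$. Therefore
\begin{equation}\label{eq:fixedu}
\#(\mathcal L\cap2\mathcal B)\lesssim H^3M^6J/P_A^2.
\end{equation}

\emph{Step 2: summing $J$.}
There are $O((A_1A_2A_3)^2)$ choices of $u_1,u_2,u_3$. Fix one that occurs in a regular sample. Fix also the nine divisors $e_{ij}=\gcd(q_i,a_{ij})$, for $i\le3<j$, in $\lesssim1$ ways, and put $m_j=e_{1j}e_{2j}e_{3j}$. Since $f_i\le e_{ij}e_{ik}$, we have
\begin{equation}\label{eq:J}
J\le m_jm_k\qquad(4\le j<k\le6).
\end{equation}

Call $u_j$, for $j\ge4$, \emph{repeated} if it equals one of $u_1,u_2,u_3$. By (F4), $u_j$ lies in a fixed lattice of index at least $\operatorname{lcm}(e_{1j},e_{2j},e_{3j})$, which is $\gtrsim m_j$ by (R2). Each $e_{ij}$ divides two of the three integers in (R4) with $x=u_j$, and hence all three. So if $u_j$ is not repeated, then $m_j\lesssim A_j^2$, and (F1) leaves $\lesssim A_j^2/m_j$ choices for $u_j$.

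Suppose no vector is repeated. By \eqref{eq:J}, $J\le(m_4m_5m_6)^{2/3}$. For every $J_0\ge1$ we obtain
\begin{equation}\label{eq:sumJ}
\sum_{\substack{u\text{ without repeats}\\J\ge J_0}}J\lesssim P_A^2J_0^{-1/2}.
\end{equation}

Suppose exactly one is repeated, say $u_4$. Then $J\le m_5m_6$, and the sum of $J$ is $\lesssim P_A^2/A_4^2\ll P_A^2M^{-2\theta}$.

Suppose exactly two are repeated. After rotating $1,2,3$ and permuting $4,5,6$, we have $u_4=u_1$ and $u_5=u_2$. By (R2),
\[
f_1\le q_1,\qquad f_2\le\gcd(q_2,a_{21}a_{26})\lesssim e_{26},\qquad f_3\le\gcd(q_3,a_{32}a_{36})\lesssim e_{36}.
\]
So $J\lesssim A_1A_2m_6$, and the sum of $J$ is $\lesssim P_A^2/(A_1A_2)\ll P_A^2M^{-2\theta}$.

By \eqref{eq:fixedu}, the cases with one or two repeats contribute $\lesssim M^{6+3\eta-2\theta}$ samples. The case with no repeats and $J>M^{8\eta}$ contributes $\lesssim M^{6-\eta}$. Both bounds are acceptable.

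\emph{Step 3: three repeats.}
We may assume $u_{i+3}=u_i$ for $i\le3$. By (R1) there are $\lesssim M^{6-6\theta}$ choices of $Z_1,Z_2,Z_3$. Fix one. Comparing the two expressions for $Q$ gives $G_{i+3,j+3}=G_{ij}$, and
\[
|G_{ij}|\gtrsim M^2/(A_iA_j)\ge|Z_{i+3}||Z_{j+3}|.
\]
Hence the triples $v_4,v_5,v_6$ and $w_4,w_5,w_6$ are spread. The divisor bound, (R2) and Lemma \ref{lem:brackets} leave $\lesssim1$ choices of $Z_4,Z_5,Z_6$.

Now $\sum_{i\le3}u_i\otimes(Z_i+Z_{i+3})=0$. The matrices $Z_i+Z_{i+3}$ are not all zero, because the two solutions differ. Some matrix entry therefore gives a nonzero linear relation among $u_1,u_2,u_3$. This fixes the ratio $a_{23}:a_{31}:a_{12}$. By (R2) and Lemma \ref{lem:brackets} there are $\lesssim1$ choices of $u$. This case contributes $\lesssim M^{6-6\theta}$ samples.

\emph{Step 4: no repeats and $J\le M^{8\eta}$.}
All the $a_{ij}$ are now nonzero. By \eqref{eq:fixedu} it suffices to show that $\lesssim P_A^2M^{-12\eta}$ such tuples $u$ are not separated.

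Let $A_i\le A_j$. Given $u_i$ and $a_{ij}$, there are $O(A_j/A_i)$ choices of $u_j$. So $0<|a_{ij}|<M^{-12\eta}A_iA_j$ leaves $O(A_j^2M^{-12\eta})$ choices of $u_j$.

Next let $e>M^{12\eta}$ divide two brackets. Among the three or four indices involved, let $j$ have the largest $A_j$. Then $e$ divides a bracket not involving $j$; when the two pairs overlap, this follows from (F4). So the other five vectors leave $\lesssim1$ values of $e$. Also $e$ divides some $a_{ij}$ with $A_i\le A_j$, so $e\ll A_j^2$. By (F4) and (F1), there are $O(A_j^2/e)$ choices of $u_j$.
\end{proof}

\subsubsection{No four of the $v_i$ agree modulo a large integer}

Regularity is symmetric in the classifiers, so we now assume $P_A\le P_B\le P_C$. Then $P_A\le M^2$ and $P_AP_B\le M^4$. By Lemma \ref{lem:separated} we may assume that $u$ is separated. For a set $S$ of four indices put $e_S=\gcd(b_{ij}:i,j\in S)$.

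\begin{lemma}\label{lem:four}
Only $\lesssim M^{6-\eta}$ regular samples have a second solution with $u$ separated and some $e_S>M^{27\eta}$.
\end{lemma}

\begin{proof}
If $P_B\le M^{2+\eta}$, apply Lemma \ref{lem:separated} to $v$. Otherwise $P_A\le M^{2-2\eta}$, and up to relabeling there are three cases.

If $S\supset\{1,2,3\}$, then $e_S\lesssim1$ by (R2).

If $S=\{1,4,5,6\}$, use the first identity in \eqref{eq:contract} with $(r,s)=(2,1)$ and the second with $(r,s)=(3,1)$. They show that $e_S$ divides both $d_3a_{23}b_{13}$ and $d_2c_{32}b_{12}$. Again $e_S\lesssim1$.

If $S=\{1,2,4,5\}$, the first identity with $(r,s)=(6,1)$ gives $e_S\mid d_3a_{36}b_{13}$. Since $e_S\mid b_{12}$, (R2) shows that $e=\gcd(e_S,a_{36})\gtrsim e_S$. Thus $e\ge M^{26\eta}$, and $e$ divides both $a_{36}$ and $G_{45}$.

Fix $u$, and then $e$ in $\lesssim1$ ways. By \eqref{eq:nu}, the point $\nu_{24}$ has $G_{45}=\pm a_{13}a_{26}$. Separation gives $\gcd(e,a_{13}a_{26})\le M^{24\eta}$. Translate the set of points of $\mathcal L\cap\mathcal B$ with $e\mid G_{45}$ by $t\nu_{24}$, for integers $0\le t<M^{2\eta}$. The translates have different values of $G_{45}$ modulo $e$, so they are disjoint. They lie in $2\mathcal B$ because $M^{2\eta}P_A\le M^2$. By \eqref{eq:fixedu} with $H=1$, the set has $\lesssim M^{6-2\eta}J/P_A^2$ points. Now sum over $u$, using \eqref{eq:sumJ} with $J_0=1$.
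\end{proof}

\subsubsection{A bilinear congruence has few small solutions}

We identify a linear form $\Phi$ on $2\times2$ matrices with the bilinear form $\Phi(u,v)=\Phi(u\otimes v)$, and with its coefficient matrix.

\begin{lemma}\label{lem:quadric}
Let $g$ be a positive integer, $\Theta$ a primitive integral form, and $\psi$ a real form of norm one. Let $0<\rho\le1$ and $E,Y\ge1$, with $g,Y\le M^{O(1)}$. Suppose that
\[
\gcd(g,\det\Theta)\le E,\qquad\rho+|\det\psi|\ge1/E.
\]
Put
\[
\Lambda=\{X\in\Z^{2\times2}:g\mid\Theta(X)\},\qquad K=\{X:|X|\le Y,\ |\psi(X)|\le\rho Y\},\qquad V=\rho Y^4/g.
\]
If $K$ contains four independent points of $\Lambda$, then the number of primitive rank-one matrices in $\Lambda\cap K$ is $\lesssim E^2(V^{1/3}+V/Y^2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: covering by hyperplanes.}
Put $N=V^{1/3}$, and take coordinates on $\Lambda$ as in (F2). Let $F(t)=\prod_{i=1}^4(1+\lfloor t/L_i\rfloor)$, and let $t$ be the least positive integer with $F(t)>8t+1$. Since $F(t)\gg t^4/V$ and $V\gg1$, we have $t\ll N$. By minimality, $F(t)\le16F(t-1)\ll t$.

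The $F(t)$ linear forms with integer coefficients $0\le\xi_i\le t/L_i$ take at most $8t+1$ values at a given point of $\Lambda\cap K$. So that point is a zero of a nonzero form with $|\xi_i|\le t/L_i$. There are $O(N)$ such forms, and each is at most $4t$ in absolute value on $K$.

Divide each form by an integer so that it maps $\Lambda$ onto $\Z$. It then equals $\Phi/g'$, where $\Phi$ is a primitive integral form and $\Phi(\Lambda)=g'\Z$. Since $\Theta$ identifies $\Z^{2\times2}/\Lambda$ with $\Z/g\Z$, we have
\begin{equation}\label{eq:planes}
g'\mid g,\qquad\Phi\equiv\text{a multiple of }\Theta\pmod{g'},\qquad\operatorname{dist}(\Phi,\R\psi)\ll Ng'/Y.
\end{equation}
The last bound holds because $K$ contains the ball of radius $Y$ in $\ker\psi$. Also $|\Phi|\ll Ng/(\rho Y)\le M^{O(1)}$.

\emph{Step 2: forms with $\det\Phi=0$.}
Such a form is a product of a linear form in $u$ and one in $v$. So one of the primitive vectors $u,v$ is among $O(N)$ fixed vectors, say $v$. The common factor of $g$ and the coefficients of $\Theta(\cdot,v)$ divides $\det\Theta$. Hence $u$ lies in a lattice of index at least $g/E$. Since $|\psi(\cdot,v)|\ge|\det\psi||v|$, it also lies in a symmetric convex region of area
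\[
\ll\min(1,\rho/|\det\psi|)\,Y^2/|v|^2\ll E\rho Y^2/|v|^2.
\]
Apply (F1) and sum over $v$. The total is $\lesssim N+E^2V/Y^2$.

\emph{Step 3: one form with $\det\Phi\ne0$.}
We give two bounds for the number $R(\Phi)$ of our matrices in $\ker\Phi$.

The determinant is a nonsingular ternary form on $\ker\Phi$. If the $O(V)$ points of $\Lambda\cap K\cap\ker\Phi$ span $\ker\Phi$, then (F2) and (F3) give $R(\Phi)\ll N$. Otherwise $R(\Phi)\le4$, since a line meets a smooth conic at most twice.

Next, $\Phi(u,v)=0$ means $\Phi(u,\cdot)=\delta[v,\cdot]$ for an integer $\delta$. As $u$ is primitive, $\delta\mid\det\Phi$. Fix $\delta$ and a dyadic range $|u|\asymp A$. Since $\Phi$ is primitive, $u$ lies in a lattice of index $|\delta|$. It also lies in the region $|u|\ll A$, $|\Phi(u,\cdot)|\ll|\delta|Y/A$, which has area $O(|\delta|Y/|\Phi|)$. Moreover $u$ and $\delta$ determine $v$. By (F1), we now have both
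\begin{equation}\label{eq:conic}
R(\Phi)\ll N\qquad\text{and}\qquad R(\Phi)\lesssim1+Y/|\Phi|.
\end{equation}

\emph{Step 4: summing over these forms.}
Sort them into $\lesssim1$ groups by the value of $g'$ and a dyadic range $|\Phi|\asymp U$. Let a group span a space of dimension $r$. If $r=1$, it contributes $O(N)$ by the first bound in \eqref{eq:conic}.

Let $r\ge2$. By the congruence in \eqref{eq:planes}, all $r\times r$ minors of vectors in the lattice generated by the group are divisible by $(g')^{r-1}$. So that lattice has covolume at least $(g')^{r-1}$. By the distance bound, the group lies in a symmetric convex body of $r$-dimensional volume $O(U(Ng'/Y)^{r-1})$. By (F2), it has $O(U(N/Y)^{r-1})$ members. It also has $O(N)$ members. The second bound in \eqref{eq:conic} shows that it contributes
\[
\lesssim N+Y(N/Y)^{r-1}\ll N+N^3/Y^2,
\]
since $2\le r\le4$.
\end{proof}

\subsubsection{The remaining relations are few}

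It remains to treat relations \eqref{eq:relation} in which $u$ is separated and every $e_S\le M^{27\eta}$. In this subsection $\lesssim$ also absorbs factors $M^{O(\eta)}$, with an absolute constant in the exponent. Put
\[
X_i=u_i\otimes v_i,\qquad Y_i=A_iB_i\le M,\qquad P=\prod_{i=1}^6Y_i\le M^4.
\]

\emph{Step 1: any four of the $X_i$ are far from having rank two.}
Take distinct $i,j,k$. Apply three linear forms to $X_i,X_j,X_k$: the two coordinates of $u\otimes v\mapsto[u_i,u]v$, and any form equal to $1$ at $X_i$. The resulting determinant is $\pm a_{ij}a_{ik}b_{jk}$. Choosing the third form integral shows that this number is an integer combination of the $3\times3$ minors of $(X_i,X_j,X_k)$. Choosing it of least norm, and using separation, gives
\begin{equation}\label{eq:wedge}
|X_i\wedge X_j\wedge X_k|\gtrsim Y_iY_jY_k\,\frac{|b_{jk}|}{B_jB_k}.
\end{equation}
Among any three indices, two belong to the same solution and so have $b_{jk}\ne0$. Hence any three of the $X_i$ are independent. Every set $S$ of four indices also has the following properties.
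\begin{enumerate}
\item[(i)] The $3\times3$ minors of $(X_i)_{i\in S}$ have greatest common divisor $\lesssim1$.
\item[(ii)] Some $i,j,k\in S$ satisfy $|X_i\wedge X_j\wedge X_k|\gtrsim Y_iY_jY_k$.
\end{enumerate}
For (i), that divisor divides $b_{jk}\gcd(a_{ij}a_{ik},a_{lj}a_{lk})$ for every way of writing $S=\{i,j,k,l\}$. By separation it is $\lesssim e_S\lesssim1$.

For (ii), by \eqref{eq:wedge} we need $j,k\in S$ with $|b_{jk}|\gtrsim B_jB_k$. If $S$ contains two of $1,2,3$, use (R1). Otherwise we may take $S=\{1,4,5,6\}$. In the first identity of \eqref{eq:contract} with $(r,s)=(2,1)$, the terms with index $1$ or $2$ vanish. The term with index $3$ has length $\gtrsim A_2B_1M$. The term with index $j\ge4$ has length $\ll A_2M|b_{1j}|/B_j$. So $|b_{1j}|\gtrsim B_1B_j$ for some $j\ge4$.

\medskip
\emph{Step 2: the $X_i$ span a lattice cut out by a nearly nonsingular form.}
We claim that if $\Theta$ is a primitive integral form, and $q\ge1$ divides $\det\Theta$ and all six $\Theta(X_i)$, then $q\lesssim1$.

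By Smith normal form, $\Theta(u,v)\equiv\xi(u)\xi'(v)\pmod q$ for primitive linear forms $\xi,\xi'$. Let $\varpi^s$ be a prime power exactly dividing $q$. For each $i$, the power $\varpi^{\lceil s/2\rceil}$ divides $\xi(u_i)$ or $\xi'(v_i)$. So three of the $u_i$ or four of the $v_i$ are proportional modulo that power. Hence $q$ divides the square of the product of all the numbers $\gcd(a_{ij},a_{ik})$ and $e_S$. This proves the claim.

Suppose a primitive $\Theta$ vanished at every $X_i$. The claim would give $0<|\det\Theta|\lesssim1$. We would also have $\Theta(u_i,\cdot)=\delta_i[v_i,\cdot]$ with integers $\delta_i$, so $a_{12}\det\Theta=\pm\delta_1\delta_2b_{12}$. By (R2), $|b_{12}|\lesssim1$. This contradicts (R1) when $\eta$ is small in terms of $\theta$.

So the $X_i$ generate a sublattice of $\Z^{2\times2}$ of finite index $g_*$. Let $g$ be its largest elementary divisor. By (i), $g_*\lesssim g$. Smith normal form gives a primitive $\Theta$ with $g\mid\Theta(X_i)$ for every $i$, and the claim gives $\gcd(g,\det\Theta)\lesssim1$. Let $\Lambda$ be the lattice these define in Lemma \ref{lem:quadric}.

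Let $D_{jk}$ be the determinant of the four $X_i$ with $i\ne j,k$. By \eqref{eq:relation}, the two rows of $(d_1w_1\,\cdots\,d_6w_6)$ span the linear relations among the $X_i$. Duality of Pl\"ucker coordinates makes $(\pm D_{jk})$ proportional to the nonzero integer vector $(d_jd_kc_{jk})$. The $D_{jk}$ have greatest common divisor $g_*$, so
\begin{equation}\label{eq:minors}
|D_{jk}|\le g_*|d_jd_kc_{jk}|\lesssim\frac{gM^2}{Y_jY_k}.
\end{equation}
The proportionality also shows that the $X_i$ fix the ratio $d_1d_2c_{12}:d_2d_3c_{23}:d_3d_1c_{31}$. By (R1), (R2) and Lemma \ref{lem:brackets}, they leave $\lesssim1$ regular samples. It is therefore enough to count the tuples $(X_1,\dots,X_6)$.

\medskip
\emph{Step 3: four of the $X_i$ confine the other two.}
Fix four independent $X_i$, which we call the basis. The integer $g$ divides their determinant. By (i), there are $\lesssim g$ forms modulo $g$ that vanish on the basis. The unit multiples of $\Theta$ are $\gtrsim g$ such forms, and all define the same lattice. So there are $\lesssim1$ possibilities for $\Lambda$.

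Let $\psi$ be a form of norm one vanishing on a triple from the basis that satisfies (ii). Let $\rho\le1$ be the least number of the form $2^{-m}$ with $|\psi(X_i)|\le\rho|X_i|$ for all six $i$. Adjoin to the triple an $X_i$ that maximizes $|\psi(X_i)|/|X_i|$. The determinant $D_{jk}$ of these four is a nonzero integer. Hence $\rho\ge M^{-O(1)}$, and $\rho$ has $\lesssim1$ possible values. Also $|D_{jk}|\gtrsim\rho P/(Y_jY_k)$. Comparing with \eqref{eq:minors} gives
\begin{equation}\label{eq:mu}
\rho/g\lesssim\mu,\qquad\text{where }\mu=M^2/P.
\end{equation}

We check the last hypothesis of Lemma \ref{lem:quadric}. The singular value decomposition gives $\psi=\sigma\,\xi\otimes\xi'+O(|\det\psi|)$, with $\sigma\ge1/\sqrt2$ and forms $\xi,\xi'$ of norm one. By (R1), at least two indices $i\le3$ have $|\xi(u_i)|\gtrsim|u_i|$, and at least two have $|\xi'(v_i)|\gtrsim|v_i|$. Some index has both properties. Therefore $\rho+|\det\psi|\gtrsim1$, and we may take $E\lesssim1$.

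\medskip
\emph{Step 4: the count.}
Renumber so that $Y_1\le\dots\le Y_6$. Let $K_j$ be the body of Lemma \ref{lem:quadric} with $Y=4Y_j$, so that $X_i\in\Lambda\cap K_j$ for $i\le j$. A basis element $X_i$ can be chosen in $\lesssim Y_i^2$ ways. If $j$ exceeds all indices in the basis, then Lemma \ref{lem:quadric} and \eqref{eq:mu} leave
\[
\lesssim Y_j^2\bigl(\mu^{1/3}Y_j^{-2/3}+\mu\bigr)
\]
choices for $X_j$.

Suppose first that $X_1,\dots,X_4$ are independent, and take them as the basis. Since $Y_5Y_6\ge P^{1/3}$ and $P\le M^4$, the number of tuples is
\[
\lesssim P^2\bigl(\mu^{2/3}P^{-2/9}+\mu^{4/3}+\mu^2\bigr)
=P^{10/9}M^{4/3}+P^{2/3}M^{8/3}+M^4\ll M^{52/9}.
\]

Suppose instead that $X_1,\dots,X_4$ lie in a hyperplane $\ker\Phi$. A singular form vanishes on at most three of the $X_i$, because the $u_i$ are distinct and no three $v_i$ are equal. So $\det\Phi\ne0$. Applying $\Phi$ to \eqref{eq:relation} gives $d_5\Phi(X_5)w_5+d_6\Phi(X_6)w_6=0$. Since the $X_i$ span, $\Phi(X_5)\ne0$. Take $X_1,X_2,X_3,X_5$ as the basis.

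By (F2), $K_5\cap\ker\Phi$ contains $\lesssim\mu Y_5^4$ points of $\Lambda$. The section $K_4\cap\ker\Phi$ is a copy scaled by $Y_4/Y_5$. Both sections contain $X_1,X_2,X_3$. By (F2) again, the smaller one contains $\lesssim\mu Y_5Y_4^3$ points of $\Lambda$. Then (F2) and (F3) leave $\lesssim(\mu Y_5)^{1/3}Y_4$ choices for $X_4$. The number of tuples is thus
\[
\lesssim\frac{P^2(\mu Y_5)^{1/3}}{Y_4}\bigl(\mu^{1/3}Y_6^{-2/3}+\mu\bigr)
\le\frac{P^2\mu^{2/3}}{Y_4Y_6^{1/3}}+P^2\mu^{4/3}M^{1/3}.
\]
From $P\le Y_4^4Y_6^2$ and $Y_6\le M$ we get $Y_4Y_6^{1/3}\ge P^{1/4}M^{-1/6}$. The right side is therefore at most
\[
P^{13/12}M^{3/2}+P^{2/3}M^3\ll M^{35/6}.
\]

The remaining relations thus account for at most $M^{35/6+O(\eta)+o(1)}$ regular samples. For small $\eta$ this proves \eqref{eq:goal}, and with it Theorem \ref{th:main}. \qed

\subsection{Proof of Theorem \ref{th:many}}

\textit{Theorem \ref{th:many}, parts (a) and (b). For $k\le2^{n-1}-n$, almost every sample with given general rates for classifiers $2,\dots,n$ is determined, and so is a positive proportion of all samples.}

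\medskip
Constants in this proof may depend on $n$ and $k$.

\subsubsection{A second solution must leave a linear space}

Fixing the rates of classifiers $2,\dots,n$ fixes primitive rank-one tensors $z_1,\dots,z_k\in(\Z^2)^{\otimes(n-1)}$. Let $h_i$ be the sum of the entries of $z_i$. The samples with these rates are the lists $T_i=x_i\otimes z_i$ with nonzero $x_i\in\Z_{\ge0}^2$. When $M\ge k\max h_i$, the number of size at most $M$ is
\begin{equation}\label{eq:family}
\gg M^{2k}\prod_ih_i^{-2}.
\end{equation}

We use the generalized trisecant lemma \cite[Proposition 2.6]{CC}. If an irreducible nondegenerate complex projective variety has codimension at least $k$, then $k$ general points of it are independent, and their span meets the variety in no other point. The rank-one tensors of order $n-1$ form such a variety, of codimension $2^{n-1}-n$. So off the zero set of some nonzero polynomial in the rates, the $z_i$ are independent and their span $W$ contains no rank-one tensors except their multiples. Call such rates \emph{general}.

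Assume the rates are general, and put $L=\R^2\otimes W$. Every rank-one tensor in $L$ has the form $x\otimes z_i$. The sum $\sum x_i\otimes z_i$ determines the $x_i$, and all are nonzero. So a solution with at most $k$ tables, all in $L$, is a renaming of the given one. A second solution must contain a table outside $L$.

\subsubsection{Few lists leave the space and sum back into it}

We claim that any translate of $L$ contains $\lesssim M^{2-1/n}$ independent tables of size at most $M$ that are not in $L$, uniformly in $L$ and the translate.

Write such a table as a product of two factors. One is its primitive vector of largest entry sum, multiplied by $d$. The other is the tensor product $z$ of the remaining vectors, whose entry sum $h$ is at most $M^{1-1/n}$. Fix $z$ and the position of the first factor. As that factor varies, the product fills a plane not contained in $L$. The plane meets the translate in at most a line, which holds $O(M/h)$ tables of size at most $M$. There are $\lesssim H^2$ choices of $z$ with $h\asymp H$. Summing over dyadic $H\le M^{1-1/n}$ proves the claim.

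To count second solutions, choose all tables except one that lies outside $L$, in $\lesssim M^{2(k-1)}$ ways. The last table lies in a known translate of $L$. Each resulting list is a second solution for at most one sample with the given rates. So, uniformly in general rates,
\begin{equation}\label{eq:bad}
\lesssim M^{2k-1/n}\quad\text{samples with those rates are not determined.}
\end{equation}
Comparing with \eqref{eq:family} proves (a).

\subsubsection{These families make up a positive proportion}

Put $\varepsilon=1/(8kn^2)$. Let each of the $k(n-1)$ primitive vectors forming the $z_i$ have entry sum between $M^\varepsilon$ and $M^{2\varepsilon}$. Then $\prod h_i^2\le M^{1/(2n)}$. By \eqref{eq:family} and \eqref{eq:bad}, for large $M$ every general choice gives $\gg M^{2k}\prod h_i^{-2}$ determined samples.

Weight each primitive vector by the inverse square of its entry sum. The allowed vectors have total weight $\asymp\log M$, and each has weight at most $M^{-2\varepsilon}$. Distinct vectors give distinct rates. By induction on the number of variables, a fixed nonzero polynomial vanishes on a fraction $o(1)$ of the product weight. Hence there are $\gg M^{2k}(\log M)^{k(n-1)}$ determined samples. With \eqref{eq:count}, this proves (b). \qed

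\subsection{Proof of Theorem \ref{th:multiple}}

\textit{Theorem \ref{th:multiple}. A three-class sample with positive entries and nine nonzero brackets has a multiple that is not determined.}

\medskip
Write $T_i=u_i\otimes Z_i$ as before, and put $(r_1,r_2,r_3)=(a_{23},a_{31},a_{12})$. Let
\[
\langle X,X'\rangle=\det(X+X')-\det X-\det X'.
\]
This is a nondegenerate bilinear form on $2\times2$ matrices. The Gram matrix of $Z_1,Z_2,Z_3$ has determinant $2G_{12}G_{23}G_{31}\ne0$. So there is a rational $W_0$ in their span with $\langle Z_i,W_0\rangle=r_i$, and a rational $W_1$ orthogonal to them with $\det W_1\ne0$. For a large integer $t$ put
\[
W=\frac{W_0+tW_1}{\det(W_0+tW_1)}.
\]
Then $\langle Z_i,W\rangle=r_i\det W$, so $\det(Z_i-r_iW)=0$. Moreover $W\ne0$, and $W\to0$ as $t\to\infty$.

For large $t$, the tensors $u_i\otimes(Z_i-r_iW)$ are therefore positive, rational and of rank one. By \eqref{eq:cramer} their sum is $T_1+T_2+T_3$. They are not a renaming of the $T_i$, since the $u_i$ are distinct and $r_iW\ne0$. Multiplying both lists by a common denominator gives two different samples with the same counts. \qed

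\end{document}
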